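# Belief Propagation and the trivial simple update: a one-lemma proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkabetz and Arad showed that if finitely many trivial simple-update steps bring a PEPS to a fixed point, then the original PEPS has a Belief Propagation (BP) fixed point with the same local density matrices. We give a short proof for PEPS on any finite simple graph, with no rank assumption on the tensors. The proof constructs no messages and uses no gauge transformations. We start BP from identity messages, let it visit the edges in the same order as the simple update, and show that it stops at the required fixed point. With this initialization and order, the two algorithms give the same density matrices after every step. An example shows that "finitely many steps" cannot in general be replaced by convergence in the limit.

## I. Introduction

To estimate a local observable in a tensor network, one has to approximate its environment. The cheapest approximations replace the environment by one matrix per bond, and there are two standard ways to choose these matrices. Belief Propagation (BP) [1] keeps the tensors fixed and passes messages between them. The simple update (SU) [2] rewrites the tensors, two at a time, and reads the environment from weights on the bonds. With identity gates and no truncation, it is called the trivial SU.

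Alkabetz and Arad [3, Theorem IV.1] proved that a fixed point reached by the trivial SU corresponds to a BP fixed point of the initial network, with identical reduced density matrices (RDMs). Their proof has two lemmas. The first transports a BP fixed point across one SU step. It defines new messages, verifies the BP equations for them, and then separately verifies the RDMs by way of three-site regions. The second finds a BP fixed point of the final network after splitting its weights into square roots.

A second proof can be assembled from the gauge picture of Tindall and Fishman [4], reviewed in Ref. [5]. One shows that each SU step is an invertible gauge transformation, checks that the BP equations and the RDMs are covariant, and pulls back the fixed point of the final network. This needs a rank assumption. It does not cover a step that lowers the bond dimension, as happens at any leaf whose bond dimension exceeds its physical dimension.

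In this paper we let BP find the fixed point by itself. Our only lemma says that an SU step on an edge has the same effect, away from that edge, as an initial BP update on it. One identity proves this for messages and RDMs together. There are then no candidate messages to define or verify, since messages that have stopped changing are a fixed point by definition. Changes of bond dimension need no separate treatment.

Several ingredients come from earlier work. Ref. [3] also rests on the facts that an SU step preserves a two-site block and that the canonical condition is a BP equation. We rederive both below. The close relation between an SU step and a BP update is discussed in Ref. [4, Sec. 2.5], and we do not claim that idea. Its classical counterpart is the view of BP as reparameterization [6], and the invariance of the BP estimate under merging two adjacent factors appears in Ref. [7]. Our contribution is to compare two runs of BP directly, and to obtain the theorem from that comparison alone.

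## II. BP on a weighted tensor network

Let $G=(V,E)$ be a finite simple graph, and let $N_a$ be the set of neighbors of a site $a$. A *network* $\mathcal T$ has a tensor $T_a$ at each site, with one physical leg and one virtual leg per incident edge. On each edge it has a diagonal weight matrix $\lambda_{ab}$ with positive diagonal entries. The bond dimensions are arbitrary, and we assume that the network contracts to a nonzero state. An ordinary PEPS is the case $\lambda_{ab}=\mathbb 1$.

A *message* $m_{a\to b}$ is a matrix with one ket index and one bra index on the edge $(a,b)$. After crossing the weight, it reaches $b$ as $\hat m_{a\to b}=\lambda_{ab}\,m_{a\to b}\,\lambda_{ab}$. A *BP fixed point* is a set of messages that satisfies

$$
m_{a\to b}=\operatorname{Tr}_a\Big(T_aT_a^*\prod_{c\in N_a\setminus\{b\}}\hat m_{c\to a}\Big) \tag{1}
$$

on every directed edge. Each incoming message is contracted with the matching legs of $T_a$ and $T_a^*$, and $\operatorname{Tr}_a$ traces out the physical leg of $a$.

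For an ordinary PEPS these are exactly the equations of Ref. [3]. For general weights, that paper absorbs $\sqrt{\lambda_{ab}}$ into both adjacent tensors, which only renames the messages as $\sqrt{\lambda_{ab}}\,m_{a\to b}\sqrt{\lambda_{ab}}$.

Given a nonempty set of sites $S$, let $\Psi_S$ be the contraction of its tensors and of the weights on its internal edges. Any set of messages defines the RDM estimate

$$
\rho_S=\Psi_S\Psi_S^*\prod_{a\in S,\; c\in N_a\setminus S}\hat m_{c\to a}, \tag{2}
$$

in which the physical legs stay open. Our equalities hold already before $\rho_S$ is divided by its trace.

To *update an edge* is to replace both of its messages by the right-hand sides of Eq. (1). An update reads only messages on other edges, and it preserves positive semi-definiteness (PSD). To *run BP along a list of edges* is to set all messages to $\mathbb 1$ and update the listed edges in order. Eq. (1) does not refer to any order, so the fixed points are the same as for parallel updates.

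## III. The trivial simple update

Absorb into $T_a$ the weights of all its edges except $(a,b)$. View the result as a matrix $W_{a\to b}$ whose columns are indexed by the leg towards $b$. The edge $(a,b)$ is *canonical* if both $W_{a\to b}$ and $W_{b\to a}$ have orthonormal columns. A network is *quasi-canonical* if all its edges are canonical.

A *trivial SU step* on $(a,b)$ takes a singular value decomposition

$$
W_{a\to b}\,\lambda_{ab}\,W_{b\to a}^{T}=U_a\,\lambda'_{ab}\,U_b^{T}, \tag{3}
$$

retaining exactly the nonzero singular values. The new weight is $\lambda'_{ab}$. The new tensors $T'_a,T'_b$ are obtained by dividing the absorbed weights out of $U_a,U_b$, and nothing else changes. Dividing the same weights out of Eq. (3) gives

$$
T_a\lambda_{ab}T_b=T'_a\lambda'_{ab}T'_b . \tag{4}
$$

Since $W'_{a\to b}=U_a$ and $W'_{b\to a}=U_b$, the step makes its own edge canonical. In particular, a fixed point of the trivial SU is quasi-canonical.

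The *SU RDMs* are defined by closing every outgoing virtual leg of $\Psi_S\Psi_S^*$ with the squared weight of its edge. This is Eq. (2) with all messages equal to $\mathbb 1$. They are nonzero because the state is nonzero and the weights are invertible.

For the same messages, the right-hand side of Eq. (1) is the Gram matrix of the columns of $W_{a\to b}$. Hence:

> $(\ast)$ If all messages equal $\mathbb 1$, updating a canonical edge changes nothing.

## IV. Equivalence of BP and the trivial SU

**Theorem IV.1.** *Let $\mathcal T_0$ be any network, and let $\mathcal T_1,\dots,\mathcal T_n$ be obtained from it by successive trivial SU steps on edges $e_1,\dots,e_n$. Suppose that $\mathcal T_n$ is a trivial SU fixed point, or more generally that it is quasi-canonical. Then $\mathcal T_0$ has a BP fixed point, with PSD messages, whose RDMs on all sets $S$ equal the SU RDMs of $\mathcal T_n$.*

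This is the theorem of Alkabetz and Arad. We have made explicit that the number of steps is finite, as their step-by-step proof also requires. The case $n=0$ says that every trivial SU fixed point, however it was found, has a matching BP fixed point on its own tensors.

The proof needs one lemma.

**Lemma IV.2.** *Let $\mathcal T'$ be obtained from $\mathcal T$ by a trivial SU step on $e$, and let $w$ be any finite list of edges. Then BP on $\mathcal T$ along $(e,w)$ and BP on $\mathcal T'$ along $w$ end with the same RDMs, and with the same messages on all edges other than $e$.*

The reason is that once $e$ has been updated, the rest of the network sees its two tensors only through the block in Eq. (4). The full proof is in Appendix A.

*Proof of Theorem IV.1.* Extend $e_1,\dots,e_n$ to an infinite list in which every edge occurs infinitely often. For $0\le t\le n$, let *run $t$* be BP on $\mathcal T_t$ along $e_{t+1},e_{t+2},\dots$. Say that a run *stops* if its messages are eventually constant.

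By $(\ast)$, all messages of run $n$ stay equal to $\mathbb 1$, so it stops. Suppose that run $t\ge1$ stops. By the lemma, the messages of run $t-1$ on edges other than $e_t$ are eventually constant. The two messages on $e_t$ are computed from these alone, so they are constant from the next update of $e_t$ on. Thus run $t-1$ stops, and by induction so does run $0$.

The final messages of run $0$ are PSD, and they satisfy Eq. (1) because every edge keeps being updated. By $n$ applications of the lemma, their RDMs are those of run $n$, which are the SU RDMs of $\mathcal T_n$. $\blacksquare$

Repeated application of the lemma also gives a statement that needs no fixed point.

**Corollary IV.3.** *After any trivial SU steps on $e_1,\dots,e_t$, the SU RDMs equal the RDMs obtained by running BP on the initial network along $e_1,\dots,e_t$, starting from identity messages.*

## V. Discussion

The proof uses two properties of an SU step: it preserves the two-site block, and it makes its own edge canonical. Implementations often rescale the weights and messages by positive numbers. Since Eqs. (1) and (2) are homogeneous in each tensor, weight and message, the same proof then applies with all equalities read up to positive factors.

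Corollary IV.3 also covers infinite runs. If the SU RDMs converge, then the BP RDMs along the same list converge to the same limit, with no uniqueness assumption. Suppose in addition that the messages converge and that every edge is visited infinitely often. Passing to the limit in Eqs. (1) and (2) then gives a BP fixed point of the initial network with the limiting RDMs.

Some such additional hypothesis is necessary. In Appendix B the trivial SU converges to a quasi-canonical network, but no BP fixed point of the initial network reproduces its RDMs. Theorem IV.1 is therefore false with $n=\infty$.

Finally, Ref. [3] reports different convergence times for the two algorithms, under a stopping rule based on RDMs. By the corollary, in exact arithmetic the difference disappears when BP starts from identity messages and follows the order of the SU steps.

## References

[1] J. Pearl, *Reverend Bayes on inference engines: a distributed hierarchical approach*, Proc. AAAI (1982), pp. 133–136.

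[2] H. C. Jiang, Z. Y. Weng and T. Xiang, Phys. Rev. Lett. **101**, 090603 (2008).

[3] R. Alkabetz and I. Arad, *Tensor Networks contraction and the Belief Propagation algorithm*, arXiv:2008.04433 (2020).

[4] J. Tindall and M. T. Fishman, *Gauging tensor networks with belief propagation*, SciPost Phys. **15**, 222 (2023), arXiv:2306.17837.

[5] J. Tindall, J. Gray, S. Midha, M. T. Fishman, M. P. Zaletel, D. A. Abanin, G. K.-L. Chan and E. M. Stoudenmire, *Belief Propagation for Tensor Networks: A Free Energy Perspective*, arXiv:2612.13693 (2026).

[6] M. J. Wainwright, T. S. Jaakkola and A. S. Willsky, *Tree-based reparameterization framework for analysis of sum-product and related algorithms*, IEEE Trans. Inf. Theory **49**, 1120 (2003).

[7] M. Chertkov, V. Chernyak and Y. Maximov, *Gauges, Loops, and Polynomials for Partition Functions of Graphical Models*, arXiv:1811.04713 (2018).

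## Appendix A: Proof of Lemma IV.2

The edge $e=(a,b)$ is canonical in $\mathcal T'$. By $(\ast)$, we may therefore run both networks along the same list $(e,w)$. By Eq. (4), they have the same block $B=T_a\lambda_{ab}T_b$.

In each run, put $C_b=T_bT_b^*\,\hat m_{a\to b}$ and $C_a=T_aT_a^*\,\hat m_{b\to a}$, contracting only the legs on $e$. We claim that after every update, the two runs have the same $C_a$, the same $C_b$, and the same messages off $e$.

An update of $e$ leaves the messages off $e$ unchanged. By Eq. (1), it sets

$$
C_b=\operatorname{Tr}_a\Big(BB^*\prod_{c\in N_a\setminus\{b\}}\hat m_{c\to a}\Big), \tag{A1}
$$

and symmetrically for $C_a$. The right-hand side is the same in both runs whenever the messages off $e$ agree. So the first update establishes the claim, and later updates of $e$ preserve it.

In every other instance of Eq. (1), and in every instance of Eq. (2), the tensors $T_a,T_b$ and the weight and messages on $e$ occur only inside $B$, $C_a$ or $C_b$. Indeed, if $T_b$ occurs, its leg on $e$ is either joined to $T_a$ or closed by $\hat m_{a\to b}$, and likewise for $T_a$. An update of another edge thus produces the same messages in both runs, and it does not alter $C_a,C_b$. This proves the claim, and the same observation shows that the RDMs agree. $\blacksquare$

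## Appendix B: A limit with no matching BP fixed point

This example only delimits Theorem IV.1 and is not used in its proof.

Take four sites $i\in\mathbb Z_4$, with ring edges $(i,i+1)$ of dimension $2$ and two chords $(i,i+2)$ of dimension $1$. All weights are $\mathbb 1$, and every site carries the tensor

$$
\tau\begin{pmatrix}|0\rangle&|2\rangle\\ 0&|1\rangle\end{pmatrix}. \tag{B1}
$$

Rows refer to the edge $(i-1,i)$ and columns to the edge $(i,i+1)$. The constant $\tau>0$ is chosen below. The state is $\tau^4(|0000\rangle+|1111\rangle)$.

*BP fixed points.* Suppose that a fixed point has nonzero one-site RDMs. Then all its messages are nonzero. The three kets in Eq. (B1) are orthonormal, so the ring messages are diagonal. In the direction of increasing $i$, Eq. (1) maps $\operatorname{diag}(p,q)$ to a nonzero multiple of $\operatorname{diag}(p,p+q)$. Going around the ring gives $(p,q+4p)\propto(p,q)$, so $p=0$.

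Likewise, the messages in the opposite direction are multiples of $\operatorname{diag}(1,0)$. The two ring messages entering a site therefore select the lower-left entry of Eq. (B1), which is zero. This is a contradiction.

*The SU run up to scalars.* Proceed in rounds $r=1,2,\dots$, cycling through three pairs of edges: first $(1,2)$ and $(3,4)$, then $(2,3)$ and $(4,1)$, then the two chords. We claim that the decompositions can be chosen so that all weights remain multiples of $\mathbb 1$ and, up to positive factors,

$$
T_i\propto\begin{pmatrix}\sqrt{k_i}\,|0\rangle&|2\rangle\\ 0&\sqrt{k_{i-1}}\,|1\rangle\end{pmatrix}. \tag{B2}
$$

Here all $k_i$ start at $1$, and a step on $(i,i+1)$ replaces $k_i$ by $k_{i-1}+1=k_{i+1}+1$.

To check this, note that $T_iT_{i+1}$ depends on $k_i$ only through an overall factor. For the new value of $k_i$, the columns of $T_i$ are orthogonal and of equal norm, and so are the rows of $T_{i+1}$. This gives a valid decomposition in Eq. (3). A step on a chord changes only scalars.

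The $k_i$ grow linearly in $r$, and neighboring ones differ by at most $1$. Hence the normalized tensors converge to a multiple of $\operatorname{diag}(|0\rangle,|1\rangle)$.

*The scalars.* Let $z_r=\operatorname{Tr}\lambda^2$ for a weight produced in round $r$. The computation below gives the same value for both edges of a round. After round $r$, every site tensor with all three of its weights absorbed has squared norm $z_r$. The matrix decomposed in round $r+1$ consists of two such tensors joined by $\lambda^{-1}$, and its squared norm is $z_{r+1}$.

For $r\ge3$, this $\lambda$ satisfies $\lambda^2=(z_{r-2}/D)\mathbb 1$, where $D$ is the dimension of its edge. On a chord we obtain $z_{r+1}=z_r^2/z_{r-2}$. On a ring edge, whose label changes from $k$ to $k+2$, the two tensors have Gram matrices

$$
\frac{z_r}{2k+2}\operatorname{diag}(k,k+2),\qquad \frac{z_r}{2k+2}\operatorname{diag}(k+2,k).
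$$

This gives the same formula with an extra factor $1-(k+1)^{-2}$. So $s_r=\ln z_r$ obeys

$$
s_{r+1}=2s_r-s_{r-2}+\delta_r ,
$$

where $\delta_r=O(r^{-2})$ does not depend on $\tau$.

The characteristic roots are $1$, $\varphi$ and $-1/\varphi$, with $\varphi=(1+\sqrt5)/2$. Since $\delta_r$ is summable, $s_r$ equals $c\,\varphi^r$ plus a convergent sequence. The values $z_1,z_2,z_3$ are proportional to $\tau^4,\tau^8,\tau^{16}$, and the homogeneous solution $4,8,16,28,48,\dots$ is unbounded. Thus $c$ is a nonconstant affine function of $\ln\tau$, and we choose $\tau$ so that $c=0$.

For this $\tau$, the sequence $z_r$ has a finite positive limit. The weights then converge to positive weights, and the tensors converge too. The limit is quasi-canonical, because each edge is canonical infinitely often along the run. Its one-site SU RDMs are positive multiples of $|0\rangle\langle0|+|1\rangle\langle1|$, which no BP fixed point of the initial network reproduces. $\blacksquare$
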